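\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\Acal{\mathcal A}
\def\Bcal{\mathcal B}
\def\Ccal{\mathcal C}
\def\Dcal{\mathcal D}
\def\Fcal{\mathcal F}
\def\Ocal{\mathcal O}
\def\Tscr{\mathscr T}
\def\Pscr{\mathscr P}
\def\rank{{\rm rank}}
\def\diag{{\rm diag}}
\def\tr{{\rm trace}}
\def\argmin{\mathop{\rm argmin}}
\def\one{\mathbf 1}
\def\F{{\rm F}}
\def\hat{\widehat}
\def\tilde{\widetilde}

\begin{document}

\title{A Cube Root Law for Euclidean Embedding\\ via Distance Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance shrinkage recovers a Euclidean distance matrix accurately on average,
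but it is often used for another purpose, namely to embed $n$ objects in a few
dimensions. We determine how well it serves this purpose. The risk bound stated
by Zhang, Wahba and Yuan for the $r$ dimensional embedding fails by a factor of
order $(n/r)^{1/3}$, whatever the tuning parameter, and this factor is sharp.
The cause is a contraction of the leading principal coordinates by an amount
proportional to the cube root of the variance in the remaining ones. The
contraction can erase the leading coordinates altogether: in the worst case,
distance shrinkage needs an eigengap of order $n$ to find a coordinate that
classical multidimensional scaling finds with an eigengap of order $\sqrt n$.
The lower bounds hold for every sub-Gaussian error distribution. We also show
that fitting the distances in spectral norm removes the defect.
\end{abstract}

\section{Introduction}

Noisy dissimilarity scores are often converted into Euclidean distances so that
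the objects can be displayed in two or three dimensions. The objects, protein
sequences for example, need not live in so few dimensions. One hopes only that
the display shows the leading principal coordinates of the true configuration.
Classical multidimensional scaling computes such coordinates directly from the
scores. An attractive alternative is to denoise first, using the regularized
kernel estimate of Lu et al.\ (2005), and to compute the coordinates afterwards.
We show here that the denoising step can do serious harm, and we find the exact
order of that harm.

To be specific, let $\Dcal_n$ be the cone of matrices
$D=(\|p_i-p_j\|^2)_{1\le i,j\le n}$ generated by $n$ points in a Euclidean space
of any dimension. We observe $X=D+E$, where $E=(\varepsilon_{ij})$ is symmetric
and hollow (its diagonal is zero), and the $\varepsilon_{ij}$, $i<j$, are
independent with
\begin{equation}
\label{eq:noise}
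\bE\varepsilon_{ij}=0,\qquad \bE\varepsilon_{ij}^2=\sigma^2>0,\qquad
\bE\exp\{\varepsilon_{ij}^2/(\kappa\sigma)^2\}\le 2
\end{equation}
for a constant $\kappa$. Zhang, Wahba and Yuan (2016), hereafter ZWY, showed
that the regularized kernel estimate with tuning parameter $\lambda\ge0$ yields
the distance matrix
\begin{equation}
\label{eq:Dhat}
\hat D=\hat D(\lambda)=\Pscr_{\Dcal_n}(X-\eta D_0),\qquad
\eta={\lambda\over 2n},\quad D_0=\one\one^\top-I,
\end{equation}
where $\Pscr_{\Dcal_n}$ is the projection in Frobenius norm. They called this
distance shrinkage and gave two risk bounds for it, both under the condition
$\lambda\ge2\|E\|$, where $\|\cdot\|$ is the spectral norm. (We refer throughout
to the arXiv version of their paper.) The first, their Theorem 5, concerns the
distances:
\begin{equation}
\label{eq:zwy1}
\|\hat D-D\|_\F^2\le\inf_{M\in\Dcal_n}
\left\{\|M-D\|_\F^2+{9\over4}\lambda^2(\dim(M)+1)\right\},
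\end{equation}
where $\dim(M)$ is the embedding dimension of $M$.

The second concerns the embedding. Let $J=I-\one\one^\top/n$ and $G=-JDJ$. This
is twice the Gram matrix of the centered points, so $G\succeq0$ and
$\rank(G)=\dim(D)$ (Schoenberg, 1935). Denote its eigenvalues by
$\gamma_1\ge\gamma_2\ge\cdots$, let $G_r$ be its truncation to the $r$ largest,
and put
$$
b_r=\Big(\sum_{j>r}\gamma_j^2\Big)^{1/2},\qquad \tau_r=\sum_{j>r}\gamma_j .
$$
Define $\hat G$, $\hat\gamma_j$ and $\hat G_r$ in the same way from $\hat D$,
breaking ties arbitrarily. If $\hat D_r$ is the distance matrix of the first $r$
principal coordinates of $\hat D$, then
$\|J(\hat D_r-D)J\|_\F=\|\hat G_r-G\|_\F$, and $b_r$ is the least value of this
loss over all $r$ dimensional configurations. Corollary 7 of ZWY states that the
squared loss is at most $C(b_r^2+\lambda^2r)$ for a numerical constant $C$, and
hence that for $\lambda=4\sigma(\sqrt n+1)$,
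\begin{equation}
\label{eq:zwy2}
\|J(\hat D_r-D)J\|_\F^2\le C\,(b_r^2+nr\sigma^2)
\end{equation}
with probability tending to one.

When $\dim(D)\le r$, this follows from (\ref{eq:zwy1}). For other $D$, the proof
identifies $\|D_r-D\|_\F^2$ with $b_r^2$, where $D_r$ is the distance matrix
corresponding to $G_r$. But
$$
\|D_r-D\|_\F^2=b_r^2+{n\over2}\|\diag(G-G_r)\|^2+{1\over2}\tau_r^2;
$$
see, e.g., equation (2.4) of Zeng et al.\ (2026). We show that the gap cannot be
closed. Among configurations with $b_r\le b$, where $b\ge Cr\sigma$, the worst
squared loss is of exact order
\begin{equation}
\label{eq:psi}
\psi(b)=b^2+nr\sigma^2+n\,(r\sigma^4b^2)^{1/3},
\end{equation}
even if $\lambda$ is chosen with knowledge of both $X$ and $D$. As a result,
(\ref{eq:zwy2}) is false, and it becomes true when $C$ is replaced by
$C(n/r)^{1/3}$ and by nothing of smaller order.

Behind this rate is a statement about individual configurations. Write
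\begin{equation}
\label{eq:omega}
\nu=\sigma\sqrt n,\qquad \omega=\left({n\sigma^2\tau_r\over r}\right)^{1/3}.
\end{equation}
The spectral norm of the noise is of order $\nu$. We prove that, for the $r$
leading coordinates, distance shrinkage never behaves worse than if this norm
were $\nu+\omega$, and that it behaves exactly so for a broad class of
configurations with a small fraction of outlying points. In that class, if the
leading eigenvalues are well below $\omega$, the leading coordinates are nearly
orthogonal to the span of \emph{all} the estimated coordinates, although they may
stand far above the noise.

Earlier work points mostly in the other direction. For configurations of exactly
low dimension, Li et al.\ (2020) obtained limit theorems for classical scaling,
and Vishwanath and Arias-Castro (2025) proved that it is minimax optimal, noting
that its rate agrees with the one given by ZWY. Ding and Qi (2017) gave error
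bounds for a related convex estimate. Tsang and Pereira (2014) and Sonthalia et
al.\ (2021) showed that classical scaling can fit non-Euclidean dissimilarities
poorly, which is an argument for denoising first. For the set of density
matrices, which is invariant under change of basis, Xia and Koltchinskii (2016)
showed that the Frobenius projection is accurate in spectral norm as well. To our
knowledge, neither a failure of (\ref{eq:zwy2}) nor the scale $\omega$ has been
reported before.

Section \ref{sec:contr} describes the contraction and states the lower bound.
Section \ref{sec:risk} gives the matching upper bound and derives the worst case
rates. Section \ref{sec:fix} presents an estimate for which bounds of both types,
(\ref{eq:zwy1}) and (\ref{eq:zwy2}), do hold. The proofs are collected in Section
\ref{sec:proof}. We take $1\le r<n$ unless stated otherwise. The letters $c$ and
$C$ denote positive constants that depend only on $\kappa$ and on any parameters
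indicated; we have not tried to optimize them. We fix $C_0=C_0(\kappa)\ge1$ such
that
\begin{equation}
\label{eq:norm}
\bP\{\|E\|\le C_0\nu\}\ge1-4e^{-n};
\end{equation}
see, e.g., Corollary 4.4.8 of Vershynin (2018).

\section{Contraction of Principal Coordinates}
\label{sec:contr}

We first identify the quantities through which the projection acts on the
principal coordinates, and then show that noise forces them to be large.

\subsection{Residual Stress}

Write $\Delta=\hat D-D$ and $F=E-\eta D_0$, so that the residual of the
projection (\ref{eq:Dhat}) is $F-\Delta$. Define
$$
y=(\Delta-F)\one,\qquad Y=\diag(y),\qquad Z=Y+F-\Delta .
$$
The first assertion below is the usual optimality condition for the nearest
Euclidean distance matrix (see, e.g., Glunt et al., 1990). In the language of
rigidity theory, $Z$ is an equilibrium stress matrix of the fitted configuration
(Connelly, 1982).

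\begin{proposition}
\label{pr:kkt}
For every $\lambda\ge0$, we have $Z\succeq0$, $Z\one=0$, $Z\hat G=0$, and
$y_i\ge0$ for all $i$. Moreover, every unit vector $u$ in the range of $\hat G$
satisfies
\begin{equation}
\label{eq:range}
u^\top\hat Gu+u^\top Yu\le u^\top Gu+\|E\|,
\end{equation}
and $\hat\gamma_j\le\gamma_j+\|E\|$ for all $j$.
\end{proposition}

Thus $y_i$ acts as a penalty on the coordinates of the $i$th object. Unlike
$\lambda$, this penalty is set by the data, and it is present even when
$\lambda=0$.

\subsection{Effect of Outlying Points}

Let $V$ be the $n\times r$ matrix of orthonormal eigenvectors that defines $G_r$.
Call the $i$th point \emph{outlying} if $(G-G_r)_{ii}>0$, that is, if it is off
the affine subspace through the centroid spanned by the first $r$ principal axes.
The other points form the \emph{core}. Let $m$ be the number of outlying points.

A heuristic calculation shows what to expect. Move a core point off the subspace
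by a distance $z$, in the direction that best fits the errors in its distances to
the outlying points. This reduces the residual sum of squares by about
$z\sigma\sqrt{\tau_r}$. Different core points move in nearly orthogonal
directions, so their mutual squared distances all grow by about $z^2$. The fit
offsets this by contracting the core, which lowers each leading eigenvalue by
about $nz^2/r$ and leaves a cost of about $nz^4/r$ per point. Gain and cost
balance when $nz^2/r$ is of order $\omega$. The rigorous version is the
following.

\begin{proposition}
\label{pr:stress}
For each $\delta\in(0,1)$ there is $c_1=c_1(\delta,\kappa)\in(0,1)$ with the
following property. Suppose that $m+r\le c_1n$ and that $\mu$ is a number with
$$
\gamma_{r+1}+C_0\nu\le\mu\le c_1^{1/3}\omega .
$$
Then, with probability at least $1-6e^{-n}$, we have $\|E\|\le C_0\nu$ and, for
every $\lambda\ge0$,
$$
\|\hat G_r-G_r\|_\F>\sqrt r\,\mu\qquad\text{or}\qquad
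\#\{i:y_i\le\mu\}\le2\delta n .
$$
\end{proposition}

Together with (\ref{eq:range}), this gives our main lower bound. Denote by
$\hat\Pi$ and $\hat\Pi_r$ the orthogonal projections onto the ranges of $\hat G$
and $\hat G_r$.

\begin{theorem}
\label{th:lower}
For each $h\ge1$ and $\alpha\in(0,1)$ there is $c=c(h,\alpha,\kappa)>0$ with the
following property. Suppose that
\begin{equation}
\label{eq:cond}
m+r\le cn,\qquad \max_i\,(VV^\top)_{ii}\le {hr\over n},\qquad
\gamma_{r+1}+\nu\le c\,\omega .
\end{equation}
Then, with probability at least $1-6e^{-n}$, simultaneously for all
$\lambda\ge0$,
\begin{itemize}
\item[(a)] $\|\hat G_r-G_r\|_\F\ge c\sqrt r\,\min\{\gamma_r,\omega\}$;
\item[(b)] if also $\gamma_1\le c\,\omega$, then $\|\hat\Pi V\|_\F^2\le\alpha r$.
\end{itemize}
\end{theorem}

The conditions (\ref{eq:cond}) say that the outlying points are a small fraction
of the whole, that no point dominates the leading coordinates, and that the
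remaining variance is large and spread over many directions. Part (a) applies
however strong the leading coordinates are. Part (b) concerns the whole range of
$\hat G$. Since $\|V\|_\F^2=r$, it shows that the lost coordinates cannot be
retrieved by keeping more dimensions, or by any linear transformation of the
fitted configuration.

The following example will be used repeatedly. Let $m\ge2$, $m+2r\le n/2$ and
$\theta>g>0$. Put $n_0=\lfloor(n-m)/(2r)\rfloor$ points at each of
$\pm ae_1,\ldots,\pm ae_r$, where $a^2=\theta/(4n_0)$. Put $m$ points at the
vertices of a regular simplex with squared edge length $g$, centered at the
origin and orthogonal to $e_1,\ldots,e_r$. Put any remaining points at the
origin, and call the resulting distance matrix $D(\theta,g,m)$. The nonzero
eigenvalues of $G$ are $\theta$, with multiplicity $r$, and $g$, with
multiplicity $m-1$. The outlying points are the vertices of the simplex, and
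\begin{equation}
\label{eq:example}
\dim(D)=r+m-1,\qquad b_r=\sqrt{m-1}\,g,\qquad \omega^3={\nu^2(m-1)g\over r}.
\end{equation}
Also $(VV^\top)_{ii}\le1/(2n_0)\le2r/n$, so that we may take $h=2$.

\section{Embedding Risk}
\label{sec:risk}

Theorem \ref{th:lower} shows that an error of order $\omega$ per coordinate can
occur. We now show that nothing worse can, and work out the consequences.

\subsection{Error in the Leading Directions}

Let $\|A\|_{(k)}$ be the square root of the sum of the $k$ largest squared
singular values of $A$. This norm equals $\|A\|$ when $k=1$ and $\|A\|_\F$ when
$k\ge\rank(A)$. The next bound is deterministic and places no condition on the
configuration.

\begin{theorem}
\label{th:upper}
Let $D\in\Dcal_n$, let $E$ be any symmetric hollow matrix, let $\lambda\ge0$, and
write $\beta=\|E\|+\lambda/2$. Then for every $0\le r<n$,
$$
\|\hat D-D\|_{(r+1)}\le9\sqrt{r+1}
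\left(9\beta^3+{4\beta^2\tau_r\over r+1}\right)^{1/3}.
$$
\end{theorem}

An argument through the Frobenius norm gives only a square root of $\tau_r$; see
Lemma \ref{le:nuc}. To reach the cube root, we test the constraint
$\diag(\hat D-D)=0$ against a nonlinear function of the penalties $y_i$.

\begin{corollary}
\label{co:upper}
Under (\ref{eq:noise}), with probability at least $1-4e^{-n}$, for all
$D\in\Dcal_n$ and $0\le\lambda\le8C_0\nu$,
$$
\|J(\hat D_r-D)J\|_\F\le b_r+C\sqrt r\,(\nu+\omega),\qquad
\|\hat G_r-G_r\|_\F\le C\sqrt r\,(\gamma_{r+1}+\nu+\omega).
$$
\end{corollary}

This range of $\lambda$ contains the value recommended by ZWY. In particular, for
\emph{every} configuration that satisfies (\ref{eq:cond}) and
$\gamma_r\ge\omega$, the error $\|\hat G_r-G_r\|_\F$ is of exact order
$\sqrt r\,\omega$ throughout the range, and no other $\lambda\ge0$ improves the
order.

\subsection{Worst Case Rate}

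We can now state what replaces (\ref{eq:zwy2}). Recall $\psi$ from
(\ref{eq:psi}).

\begin{theorem}
\label{th:rate}
Assume (\ref{eq:noise}).
\begin{itemize}
\item[(a)] If $b_r\le b$, then with probability at least $1-4e^{-n}$,
$$
\sup_{0\le\lambda\le8C_0\nu}\|J(\hat D_r-D)J\|_\F^2\le C\psi(b).
$$
\item[(b)] If $r\le cn$ and $b\ge Cr\sigma$, then there is $D\in\Dcal_n$ with
$b_r=b$ such that, with probability at least $1-6e^{-n}$,
$$
\inf_{\lambda\ge0}\|J(\hat D_r-D)J\|_\F^2\ge c\,\psi(b).
$$
The eigengap $\gamma_r-\gamma_{r+1}$ of $D$ can be taken arbitrarily large.
\end{itemize}
\end{theorem}

The last term of $\psi$ dominates when $r\sigma\ll b\ll\sigma n^{3/4}r^{1/4}$. It
can be written as
$$
(n/r)^{1/3}\,(b^2)^{1/3}(nr\sigma^2)^{2/3}\le(n/r)^{1/3}\,(b^2+nr\sigma^2),
$$
and the two sides have the same order at $b=\sigma\sqrt{nr}$. Hence the best
factor in (\ref{eq:zwy2}) is of order $(n/r)^{1/3}$. Since part (b) covers
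$\lambda=2\|E\|$, the deterministic form of that bound fails as well.

Classical scaling has no such factor. It replaces $\hat G_r$ by the nearest
positive semidefinite matrix of rank at most $r$ to $-JXJ$, and by Lemma
\ref{le:trunc} its loss is at most $b_r+2\sqrt{2r}\|E\|$. For a concrete
comparison, take $r=1$, standard normal errors, and $D(n,1,m)$ with $m$ a small
fixed fraction of $n$. This is a configuration of bounded diameter, with two well
separated clusters and a simplex between them. The squared loss of classical
scaling is of order $n$. By Theorem \ref{th:lower} and Corollary \ref{co:upper},
that of optimally tuned distance shrinkage is of order $n^{4/3}$.

\subsection{Recovery of Principal Coordinates}

The difference is larger if we ask how strong the leading coordinates must be in
order to be found at all.

\begin{theorem}
\label{th:gap}
Assume (\ref{eq:noise}).
\begin{itemize}
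\item[(a)] If $\dim(D)=d$ and $\gamma_r>\gamma_{r+1}$, then with probability at
least $1-4e^{-n}$, for all $0\le\lambda\le8C_0\nu$,
$$
{1\over r}\|\hat\Pi_rV\|_\F^2\ge
1-C\,{\min\{\nu^2d/r,\ \nu^2+\omega^2\}\over(\gamma_r-\gamma_{r+1})^2}.
$$
\item[(b)] For each $\alpha\in(0,1)$ there is $c=c(\alpha,\kappa)>0$ such that,
whenever $d\le cn$ and $2\nu\le\theta\le c\nu\sqrt{d/r}$, there is $D\in\Dcal_n$
with $\dim(D)=d$, $\gamma_1=\gamma_r=\theta$ and $\gamma_{r+1}=\theta/2$ for
which, with probability at least $1-6e^{-n}$,
$$
\sup_{\lambda\ge0}{1\over r}\|\hat\Pi V\|_\F^2\le\alpha .
$$
\end{itemize}
\end{theorem}

Over configurations of dimension $d$, then, distance shrinkage needs an eigengap
of order $\sigma\sqrt{nd/r}$. By Lemma \ref{le:trunc}, an eigengap of order
$\sigma\sqrt n$ suffices for classical scaling, whatever $d$ is. When $r=1$ and
$d$ is proportional to $n$, the two requirements are $\sigma n$ and
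$\sigma\sqrt n$. The extreme example then consists mainly of two clusters whose
squared separation is a fixed multiple of $\sigma$. It is measured on the order
of $n^2$ times, and yet every linear coordinate of the fitted configuration is
nearly uncorrelated with the cluster labels.

Part (b) also limits what can be said about $\hat D$ in a weaker norm. Take
$r=1$, $\alpha=1/2$, $\theta=c\nu\sqrt d$ and $4/c^2\le d\le cn$. Then for all
$\lambda\ge0$,
$$
\|\hat D-D\|\ge\|(I-\hat\Pi)(G-\hat G)V\|=\theta\|(I-\hat\Pi)V\|
\ge c\,\sigma\sqrt{nd/2}.
$$
So the Frobenius bound of order $\sigma\sqrt{nd}$ that follows from
(\ref{eq:zwy1}) cannot be improved even in spectral norm, in which the raw data
have an error of order only $\sigma\sqrt n$.

\section{Projection in Spectral Norm}
\label{sec:fix}

It is natural to ask whether accurate Euclidean distances and an accurate
embedding are incompatible. They are not. Consider any
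$$
\tilde D\in\argmin_{M\in\Dcal_n}\|X-M\|,
$$
and let $\tilde D_r$ be the distance matrix of its first $r$ principal
coordinates. Controlling the residual in spectral norm is the idea of the matrix
Dantzig selector (Cand\`es and Plan, 2011). That a positivity constraint can do
the work of a trace penalty is known from trace regression; see Slawski, Li and
Hein (2015) and Xia and Koltchinskii (2016).

\begin{proposition}
\label{pr:fix}
For every $D\in\Dcal_n$ and every symmetric hollow $E$, we have
$\|\tilde D-D\|\le2\|E\|$,
$$
\|\tilde D-D\|_\F^2\le\inf_{M\in\Dcal_n}
\left\{\|M-D\|_\F^2+16\|E\|^2(\dim(M)+1)\right\},
$$
and, for every $r$,
$$
\|J(\tilde D_r-D)J\|_\F\le b_r+4\sqrt{2r}\,\|E\|.
$$
\end{proposition}

Thus $\tilde D$ has both of the properties that ZWY sought, with no tuning
parameter. It can be computed by semidefinite programming, although their
alternating projection algorithm does not apply to it directly.

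\section{Proofs}
\label{sec:proof}

We write $\langle A,B\rangle=\tr(A^\top B)$, $\|\cdot\|_\ast$ for the nuclear
norm, $H_\perp=I-H$ for an orthogonal projection $H$, and $I_\Acal$ for the
diagonal projection onto the coordinates in a set $\Acal$. We often use that
$\Delta$ is hollow and that $J\Delta J=G-\hat G$. We begin with three lemmas. The
first adapts the familiar argument for positive semidefinite matrices of equal
trace.

\begin{lemma}
\label{le:nuc}
Let $D,D'\in\Dcal_n$ and $\Delta=D'-D$, and let $H$ be an orthogonal projection
of rank at most $k$ with $H\one=\one$. Then
\begin{equation}
\label{eq:nuc}
\|\Delta-H_\perp\Delta H_\perp\|_\ast\le2\sqrt k\,\|\Delta\|_{(k)},\qquad
\|\Delta\|_\ast\le3\sqrt k\,\|\Delta\|_{(k)}+2\langle H_\perp,G\rangle .
\end{equation}
If $D'=\Pscr_{\Dcal_n}(D+F)$ with $\|F\|\le\beta$, then for every $r\ge0$,
\begin{equation}
\label{eq:crude}
\|\Delta\|_\F^2\le\beta\|\Delta\|_\ast,\qquad
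\|\Delta\|_\ast\le9(r+1)\beta+4\tau_r .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Delta-H_\perp\Delta H_\perp=\Delta H+H\Delta H_\perp$. Each of these
two terms has rank at most $k$ and Frobenius norm at most $\|\Delta\|_{(k)}$,
which gives the first inequality. With $G'=-JD'J$, the matrix
$H_\perp\Delta H_\perp=H_\perp GH_\perp-H_\perp G'H_\perp$ is a difference of
positive semidefinite matrices. Because $\tr(\Delta)=0$,
$$
\|H_\perp\Delta H_\perp\|_\ast\le\langle H_\perp,G+G'\rangle
=2\langle H_\perp,G\rangle-\langle H_\perp,\Delta\rangle
=2\langle H_\perp,G\rangle+\langle H,\Delta\rangle .
$$
The last term is at most $\sqrt k\|\Delta\|_{(k)}$, and (\ref{eq:nuc}) follows.

For the projection, $\langle F-\Delta,D-D'\rangle\le0$ gives
$\|\Delta\|_\F^2\le\langle F,\Delta\rangle\le\beta\|\Delta\|_\ast$. Let $H$
project onto the span of $\one$ and the range of $G_r$, and let $k=r+1$. Then
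$$
\|\Delta\|_\ast\le3\sqrt{k\beta\|\Delta\|_\ast}+2\tau_r
\le\tfrac12\|\Delta\|_\ast+\tfrac92k\beta+2\tau_r ,
$$
which completes the proof.
\end{proof}

The second lemma is standard. For its second inequality, compare the curvature
lemma of Vu and Lei (2013).

\begin{lemma}
\label{le:trunc}
Let $A$ be symmetric, let $A_r$ be a nearest positive semidefinite matrix of rank
at most $r$ to $A$ in Frobenius norm, and let $\Pi$ project onto the range of
$A_r$. Then
$$
\|A_r-G\|_\F\le b_r+2\|A-G\|_{(2r)},\qquad
(\gamma_r-\gamma_{r+1})\|(I-\Pi)V\|_\F\le\sqrt2\,\|A-G\|_{(2r)} .
$$
\end{lemma}

\begin{proof}
Expanding $\|A_r-A\|_\F^2\le\|G_r-A\|_\F^2$ around $G$ yields
$$
\|A_r-G\|_\F^2-b_r^2\le2\langle A-G,A_r-G_r\rangle
\le2\|A-G\|_{(2r)}\,(\|A_r-G\|_\F+b_r),
$$
and hence the first inequality. Next put $\zeta=\|(I-\Pi)V\|_\F$. Since
$\rank(\Pi)\le r$, we have $\langle\Pi,I-VV^\top\rangle\le\zeta^2$ and
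$\|VV^\top-\Pi\|_\F^2\le2\zeta^2$. Also
$\langle\Pi,A\rangle\ge\langle VV^\top,A\rangle$, because the left side is the
sum of the positive parts of the $r$ largest eigenvalues of $A$. Therefore
$$
(\gamma_r-\gamma_{r+1})\zeta^2\le\langle VV^\top-\Pi,G\rangle
\le\langle VV^\top-\Pi,G-A\rangle\le\sqrt2\,\zeta\,\|A-G\|_{(2r)},
$$
as required.
\end{proof}

The third lemma contains all the probability in the lower bound. It is uniform in
$\Pi$ and $L$, so both may later depend on $E$ and $\lambda$.

\begin{lemma}
\label{le:rand}
For each $\delta\in(0,1)$ there are $c_2>0$ and an integer $q$, depending only on
$\delta$ and $\kappa$, with the following property. Let $\Ocal$ be a fixed set of
$m\le c_2n$ indices. Let $\Fcal$ be a fixed family of at most $2^n$ orthogonal
projections $\Pi$ on $\bR^n$, each with $\rank(\Pi)\ge\delta n/2$ and
$\Pi I_\Ocal=0$. Then with probability at least $1-6e^{-n}$, we have
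$\|E\|\le C_0\nu$ and
\begin{equation}
\label{eq:rand}
\|\Pi EI_\Ocal L\|_\F^2\ge{\delta\nu^2\over16}
\left(\|I_\Ocal L\|_\F^2-q\|L\|^2\right)
\end{equation}
for all $\Pi\in\Fcal$ and $L\in\bR^{n\times n}$.
\end{lemma}

\begin{proof}
We use the following case of the Hanson--Wright inequality (Rudelson and
Vershynin, 2013). There is $c_0=c_0(\kappa)>0$ such that, if $\xi$ has independent
entries satisfying (\ref{eq:noise}) and $A$ is an orthogonal projection of rank
$N$, then $\bP\{\xi^\top A\xi\le\sigma^2N/2\}\le2e^{-c_0N}$. Set
$$
q=\lceil8/(c_0\delta)\rceil,\qquad \rho={\sqrt\delta\over4C_0},\qquad
c_2={c_0\delta\over4\log(3/\rho)} .
$$
If $m<q$, the right side of (\ref{eq:rand}) is not positive, so assume $m\ge q$.

Let $\mathcal U$ be the set of $n\times q$ matrices with orthonormal columns
supported on $\Ocal$. For fixed $U\in\mathcal U$ and $\Pi\in\Fcal$, the quantity
$\|\Pi EU\|_\F^2$ is a quadratic form in the independent variables
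$\varepsilon_{ij}$, $i\notin\Ocal$, $j\in\Ocal$. Its matrix is an orthogonal
projection of rank $q\,\rank(\Pi)\ge q\delta n/2$. Hence
$\|\Pi EU\|_\F\ge\nu\sqrt{q\delta}/2$, except with probability
$2e^{-c_0q\delta n/2}$. By the volume argument, $\mathcal U$ contains a
$\rho$-net in spectral norm of size at most $(3/\rho)^{mq}$. The inequality
therefore holds for all $\Pi\in\Fcal$ and all $U$ in the net, except with
probability
$$
2\cdot2^n(3/\rho)^{mq}e^{-c_0q\delta n/2}\le2\cdot2^ne^{-c_0q\delta n/4}
\le2e^{-n}.
$$
If in addition $\|E\|\le C_0\nu$, then for all $\Pi\in\Fcal$ and
$U\in\mathcal U$,
$$
\|\Pi EU\|_\F\ge\nu\sqrt{q\delta}/2-C_0\nu\rho\sqrt q=\nu\sqrt{q\delta}/4 .
$$
Thus the $q$ smallest eigenvalues of the $\Ocal\times\Ocal$ block of $E\Pi E$
average at least $\delta\nu^2/16$, and fewer than $q$ eigenvalues of the block
are below this value. It follows that
$I_\Ocal E\Pi EI_\Ocal\succeq(\delta\nu^2/16)(I_\Ocal-W)$ for an orthogonal
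projection $W$ of rank less than $q$. Taking the inner product with $LL^\top$
gives (\ref{eq:rand}), and (\ref{eq:norm}) gives the stated probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:kkt}]
The definition of $y$ gives $Z\one=0$. Let
$\Tscr(M)=(M_{ii}+M_{jj}-2M_{ij})_{i,j}$, so that
$\Dcal_n=\{\Tscr(M):M\succeq0\}$ and $\hat D=\Tscr(\hat G/2)$. For symmetric $M$,
$$
\langle F-\Delta,\Tscr(M)\rangle
=2\langle\diag((F-\Delta)\one)-(F-\Delta),M\rangle=-2\langle Z,M\rangle .
$$
As $F-\Delta$ is the residual of a projection onto a closed convex cone, this is
at most zero for every $M\succeq0$, and it vanishes at $M=\hat G/2$. Hence
$Z\succeq0$ and $Z\hat G=0$. Since $F-\Delta$ is hollow, $y_i=Z_{ii}\ge0$.

A unit vector $u$ in the range of $\hat G$ satisfies $Zu=0$ and $u^\top\one=0$.
Therefore
$$
0=u^\top Zu=u^\top Yu+u^\top Eu+\eta-u^\top(G-\hat G)u,
$$
which implies (\ref{eq:range}). If $\hat\gamma_j>0$, it follows that
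$u^\top Gu\ge\hat\gamma_j-\|E\|$ for all unit $u$ in the span of the first $j$
eigenvectors of $\hat G$. The last assertion is then a consequence of the
Courant--Fischer theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:stress}]
In this proof $C$ depends only on $\delta$ and $\kappa$, and
$c_1\le\min\{\delta/8,c_2\}$ is chosen at the end. Write
$$
\tau=\tau_r,\qquad T=G-G_r,\qquad S=\hat G-\hat G_r .
$$
Let $\Ocal$ and $\Ccal$ index the outlying and the core points. As $T\succeq0$,
we have $I_\Ccal T=0$ and $\langle I_\Ocal,T\rangle=\tau$. Since $\mu\ge\nu$, the
hypothesis gives
\begin{equation}
\label{eq:small}
r\mu^3\le c_1\nu^2\tau,\qquad r\mu\le c_1\tau .
\end{equation}
For $\Bcal\subset\Ccal$ with $|\Bcal|\ge\delta n$, let $\Pi_\Bcal$ project onto
the space of vectors that are supported on $\Bcal$ and orthogonal to $\one$ and
to the columns of $V$. Its rank is at least $|\Bcal|-r-1\ge\delta n/2$. We work
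on the event of Lemma \ref{le:rand} for this family. On it $\|E\|\le\mu$, and
$\|S\|=\hat\gamma_{r+1}\le\mu$ by Proposition \ref{pr:kkt}.

Suppose that both alternatives fail for some $\lambda\ge0$. Then
$\|\hat G_r-G_r\|_\F\le\sqrt r\mu$, and $\Bcal=\{i\in\Ccal:y_i\le\mu\}$ has at
least $\delta n$ elements. Put $\Pi=\Pi_\Bcal$ and $H=I_\Bcal-\Pi$. Then
$\Pi\one=0$, $\Pi G=0$, and $H$ is an orthogonal projection of rank at most
$r+1\le2r$.

\medskip\noindent
\emph{Step 1: the points of $\Bcal$ move little, and $\eta$ is small.}
Because $\Delta$ is hollow and $Z\succeq0$,
$$
\langle\Pi,\hat G\rangle=-\langle\Pi,\Delta\rangle=\langle H,\Delta\rangle
\le\langle H,Y+E\rangle-\eta\langle H,D_0\rangle .
$$
Here $\langle H,Y+E\rangle\le4r\mu$, since $H$ is supported on $\Bcal$, and
$\langle H,D_0\rangle=|\Bcal|-\rank(H)=\rank(\Pi)\ge\delta n/2$. As
$0\preceq S\preceq\hat G$, we obtain
\begin{equation}
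\label{eq:step1}
\|\Pi S^{1/2}\|_\F^2\le4r\mu,\qquad \eta\le{8r\mu\over\delta n}\le\mu .
\end{equation}

\medskip\noindent
\emph{Step 2: the trace of $S$ stays on the outlying points.}
Projection is nonexpansive, so $\|\hat D(\lambda)-\hat D(0)\|_\F\le n\eta$. Apply
(\ref{eq:crude}) to $\hat D(0)$ with $\beta=\mu$, and use (\ref{eq:small}) and
(\ref{eq:step1}). This gives
$$
\|\Delta\|\le(18r\mu^2+4\mu\tau)^{1/2}+8r\mu/\delta\le C\sqrt{c_1}\,\tau .
$$
Since $\Delta$ is hollow,
$(\hat G-G)_{ii}=2(\Delta\one)_i/n-\one^\top\Delta\one/n^2$. Hence
$|\langle I_\Acal,\hat G-G\rangle|\le3\|\Delta\|$ for every index set $\Acal$.
Moreover $\|\hat G_r-G_r\|_\ast\le\sqrt{2r}\cdot\sqrt r\mu\le2c_1\tau$. As
$S-T=(\hat G-G)-(\hat G_r-G_r)$, we conclude that
\begin{equation}
\label{eq:step2}
\langle I_\Ccal,S\rangle\le C\sqrt{c_1}\,\tau,\qquad
\langle I_\Ocal,S\rangle\ge(1-C\sqrt{c_1})\,\tau .
\end{equation}

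\medskip\noindent
\emph{Step 3: the equilibrium equation.}
Let $\Theta$ be the orthogonal projection onto the kernel of $HS^{1/2}$, and put
$L=S^{1/2}\Theta$. The kernel has codimension at most $2r$, so
\begin{equation}
\label{eq:L}
I_\Bcal L=\Pi L,\qquad LL^\top\preceq S,\qquad \tr(S-LL^\top)\le2r\mu,\qquad
\|L\|^2\le\mu .
\end{equation}
The columns of $L$ lie in the range of $S$. Thus $ZL=0$, $JL=L$ and
$\hat GL=SL$. It follows that $\Pi\Delta L=\Pi(G-\hat G)L=-\Pi SL$ and
$\Pi D_0L=-\Pi L$. Since $Y$ is diagonal,
$\Pi YL=\Pi YI_\Bcal L=\Pi Y\Pi L$. The equation $\Pi ZL=0$ now reads
$$
-\Pi EL=(\Pi Y\Pi)\,\Pi S^{1/2}\Theta+\eta\,\Pi S^{1/2}\Theta
+\Pi S^{1/2}\,S\Theta .
$$
Each of $\|\Pi Y\Pi\|$, $\eta$ and $\|S\|$ is at most $\mu$. By (\ref{eq:step1})
and (\ref{eq:small}),
\begin{equation}
\label{eq:step3}
\|\Pi EL\|_\F\le3\mu\sqrt{4r\mu}\le6\sqrt{c_1}\,\nu\sqrt\tau .
\end{equation}

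\medskip\noindent
\emph{Step 4: the noise is too large for equilibrium.}
By (\ref{eq:small}), (\ref{eq:step2}) and (\ref{eq:L}), if $c_1$ is small enough,
$$
\|I_\Ccal L\|_\F^2\le C\sqrt{c_1}\,\tau,\qquad
\|I_\Ocal L\|_\F^2-q\|L\|^2\ge(1-C\sqrt{c_1})\tau-(2r+q)\mu\ge\tau/4 .
$$
Therefore (\ref{eq:rand}) yields
$$
\|\Pi EL\|_\F\ge\|\Pi EI_\Ocal L\|_\F-\|E\|\,\|I_\Ccal L\|_\F
\ge\left({\sqrt\delta\over8}-Cc_1^{1/4}\right)\nu\sqrt\tau .
$$
This contradicts (\ref{eq:step3}) once $c_1$ is small enough in terms of $\delta$
and $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\delta=\alpha/(18h)$, take $c_1$ from Proposition \ref{pr:stress}, and put
$\mu=c_1^{1/3}\omega$. Choose any $c\le\min\{c_1,\alpha c_1^{1/3}/(36C_0)\}$.
Then $\gamma_{r+1}+C_0\nu\le\alpha\mu/18$, and the proposition applies. We work
on its event. Fix $\lambda\ge0$ and write
$$
x=\|\hat G_r-G_r\|_\F/\sqrt r,\qquad \Acal=\{i:y_i>\mu\}.
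$$
If $x\le\mu$, at most $2\delta n$ indices lie outside $\Acal$, and so
\begin{equation}
\label{eq:Vsmall}
\|(I-I_\Acal)V\|_\F^2\le2\delta hr=\alpha r/9 .
\end{equation}

To prove (a), we may assume $x\le\mu$. Summing (\ref{eq:range}) over an
orthonormal basis of the range of $\hat G_r$ gives
$$
\mu\|\hat\Pi_rI_\Acal\|_\F^2\le\langle\hat\Pi_r,Y\rangle
\le\langle\hat\Pi_r,G_r-\hat G_r\rangle+r(\gamma_{r+1}+\|E\|)
\le r(x+\mu/18).
$$
Also $\gamma_r\|(I-\hat\Pi_r)V\|_\F\le\|(I-\hat\Pi_r)G_r\|_\F\le\sqrt r\,x$, and
$\gamma_r>0$ because $\omega>0$. Split $V$ as
$\hat\Pi_r(I-I_\Acal)V+\hat\Pi_rI_\Acal V+(I-\hat\Pi_r)V$, take norms and divide
by $\sqrt r$. We get
$$
1\le{1\over3}+\left({x\over\mu}+{1\over18}\right)^{1/2}+{x\over\gamma_r}.
$$
Hence $x\ge\min\{\mu/18,\gamma_r/3\}\ge c\min\{\omega,\gamma_r\}$.

In case (b), we have $\gamma_1+\|E\|\le2C_0c\,\omega\le\alpha\mu/18$. By
Proposition \ref{pr:kkt}, $x\le\hat\gamma_1+\gamma_1\le\mu$, so
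(\ref{eq:Vsmall}) holds. By (\ref{eq:range}), every unit $u$ in the range of
$\hat G$ satisfies $\mu\|I_\Acal u\|^2\le\alpha\mu/18$. That is,
$\|\hat\Pi I_\Acal\|^2\le\alpha/18$. Consequently,
$$
\|\hat\Pi V\|_\F\le\|(I-I_\Acal)V\|_\F+\|\hat\Pi I_\Acal\|\,\|V\|_\F
\le\sqrt{\alpha r/9}+\sqrt{\alpha r/18}\le\sqrt{\alpha r},
$$
which is (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Note that $\|F\|\le\beta$. The case $\beta=0$ is trivial, and since $\Dcal_n$ is
a cone we may rescale so that $\beta=1$. Put
$$
k=r+1,\qquad s=9k+4\tau_r,\qquad \mu=(s/k)^{1/3}>2,\qquad x=\|\Delta\|_{(k)} .
$$
We must show that $x\le9\sqrt k\mu$. By (\ref{eq:crude}), both $\|\Delta\|_\ast$
and $\|\Delta\|_\F^2$ are at most $s$.

Let $B=Y+F=Z+\Delta$, so that $B\succeq-I$, and define
$$
P=\mu(\mu I+Y)^{-1},\qquad Q=\mu(\mu I+Z)^{-1},\qquad R=\mu(\mu I+B)^{-1}.
$$
These matrices are positive definite, with $\|P\|,\|Q\|\le1$ and
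$\|R\|\le1+2/\mu\le2$. The resolvent identity gives
\begin{equation}
\label{eq:res}
\mu(Q-R)=R\Delta Q,\qquad \mu(P-R)=RFP .
\end{equation}
Consider $\phi(t)=t^2/(\mu+t)=t-\mu+\mu^2/(\mu+t)$. By (\ref{eq:res}),
$$
U:=\phi(B)-\phi(Z)=\Delta-R\Delta Q,\qquad \phi(B)-\phi(Y)=F-RFP .
$$
Since $\|\Delta-U\|=\mu\|Q-R\|\le2\mu$, we have
\begin{equation}
\label{eq:xU}
x\le\|U\|_\F+2\sqrt k\,\mu ,
\end{equation}
and it remains to bound $\|U\|_\F$.

The map $A\mapsto RAQ$ is self-adjoint on $\bR^{n\times n}$. Its eigenvalues $t$
lie in $(0,1+2/\mu]$, and there $(1-t)^2\le(1-t)+4/\mu$. Hence
$\|U\|_\F^2\le\langle U,\Delta\rangle+4s/\mu$. Now $\phi(Y)$ is diagonal and
$\Delta$ is hollow, so $\langle\phi(Y),\Delta\rangle=0$ and
$$
\langle U,\Delta\rangle=\langle F-RFP-\phi(Z),\Delta\rangle .
$$
We next replace $RFP$ by $QFQ$. The difference is
$$
RFP-QFQ=RF(P-R)+\{RF(R-Q)+(R-Q)FQ\}.
$$
By (\ref{eq:res}), the first term has spectral norm at most $4/\mu$, and the term
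in braces has Frobenius norm at most $6\|\Delta\|_\F/\mu$. Their inner products
with $\Delta$ are at most $4s/\mu$ and $6s/\mu$ in absolute value. Writing
$N=F-QFQ$, we arrive at
\begin{equation}
\label{eq:U}
\|U\|_\F^2\le\langle N-\phi(Z),\Delta\rangle+14s/\mu .
\end{equation}

Clearly $\|N\|\le2$. Since $N=(I-Q)F+QF(I-Q)$, every vector $v$ satisfies
$$
v^\top Nv\le2\|v\|\,\|(I-Q)v\|\le\|v\|^2/\mu+\mu\|(I-Q)v\|^2 .
$$
As $\mu(I-Q)^2=\mu Z^2(\mu I+Z)^{-2}\preceq\phi(Z)$, this shows that
\begin{equation}
\label{eq:key}
N-\phi(Z)\preceq I/\mu .
\end{equation}

Let $\hat H=\hat\Pi_r+\one\one^\top/n$, and decompose $\Delta=\Delta_0-S+T'$,
where
$$
\Delta_0=\Delta\hat H+\hat H\Delta\hat H_\perp,\qquad
S=\hat H_\perp\hat G\hat H_\perp=\hat G-\hat G_r,\qquad
T'=\hat H_\perp G\hat H_\perp .
$$
We treat the three parts in turn. By Proposition \ref{pr:kkt}, $Z\hat H=0$. Hence
$\langle\phi(Z),\Delta_0\rangle=0$, while
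$\langle N,\Delta_0\rangle\le4\sqrt k\,x$ by (\ref{eq:nuc}). Next, $ZS=0$ gives
$\phi(Z)S=0$ and $QSQ=S$, so that $\langle N-\phi(Z),S\rangle=0$. Finally,
$T'\succeq0$, so (\ref{eq:key}) gives
$\langle N-\phi(Z),T'\rangle\le\tr(T')/\mu$. To bound this trace, let $\Pi_r$
project onto the range of $G_r$. Then
$\langle\Pi_r-\hat\Pi_r,\hat G\rangle\le0$ and $\|\Pi_r-\hat\Pi_r\|\le1$, so
$$
\tr(T')=\tau_r+\langle\Pi_r-\hat\Pi_r,G\rangle
\le\tau_r+\langle\Pi_r-\hat\Pi_r,G-\hat G\rangle\le\tau_r+\|\Delta\|_\ast\le2s .
$$

Substituting in (\ref{eq:U}) and recalling that $s=k\mu^3$, we find
$\|U\|_\F^2\le4\sqrt k\,x+16k\mu^2$. By (\ref{eq:xU}),
$$
x^2\le8\sqrt k\,x+40k\mu^2\le4\sqrt k\,\mu x+40k\mu^2 .
$$
Thus $x\le(2+\sqrt{44})\sqrt k\mu\le9\sqrt k\mu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:upper}]
On the event in (\ref{eq:norm}) we have $\beta\le5C_0\nu$, and Theorem
\ref{th:upper} gives
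\begin{equation}
\label{eq:2r}
\|\hat G-G\|_{(2r)}\le\sqrt2\,\|\Delta\|_{(r+1)}\le C\sqrt r\,(\nu+\omega).
\end{equation}
The first bound follows from Lemma \ref{le:trunc}. For the second, the matrix
$$
\hat G_r-G_r=(\hat G-G)+(G-G_r)-(\hat G-\hat G_r)
$$
has rank at most $2r$, so its Frobenius norm is at most
$\|\hat G-G\|_{(2r)}+\sqrt{2r}(\gamma_{r+1}+\hat\gamma_{r+1})$. It remains to use
$\hat\gamma_{r+1}\le\gamma_{r+1}+\|E\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
By the Cauchy--Schwarz inequality, $\tau_r\le\sqrt n\,b$, and so
$r\omega^2\le n(r\sigma^4b^2)^{1/3}$. Part (a) now follows from Corollary
\ref{co:upper}.

For (b), let $c_\ast\le1/4$ be a constant for which Theorem \ref{th:lower} holds
with $h=2$ and $\alpha=1/2$. Suppose that $r\le c_\ast n/8$, and set
$$
m=\lfloor c_\ast n/2\rfloor,\qquad g=b/\sqrt{m-1}.
$$
Then $m-1\ge c_\ast n/4\ge r$ and $m+2r\le c_\ast n$. Take $D=D(\theta,g,m)$ with
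any $\theta\ge\max\{2g,\omega\}$; by (\ref{eq:example}), $\omega$ does not depend
on $\theta$. We have $b_r=b$ and
$$
\left({\omega\over\nu}\right)^3=\left({m-1\over n}\right)^{1/2}{b\over r\sigma},
\qquad
r\omega^2=\left({m-1\over n}\right)^{1/3}n\,(r\sigma^4b^2)^{1/3}.
$$
In particular, $\nu\le c_\ast\omega/2$ if $b\ge Cr\sigma$ with $C$ large enough.

Write $\ell=\|\hat G_r-G\|_\F$. Since $\rank(\hat G_r)\le r$, we always have
$\ell\ge b$, and hence $\|\hat G_r-G_r\|_\F\le\ell+b\le2\ell$. If
$g\le c_\ast\omega/2$, then (\ref{eq:cond}) holds, and Theorem \ref{th:lower}(a)
gives $\ell\ge c_\ast\sqrt r\omega/2$ for all $\lambda\ge0$ with the stated
probability. If $g>c_\ast\omega/2$, the same inequality follows from
$\ell\ge b=\sqrt{m-1}\,g$. In both cases
$\ell^2\ge\max\{b^2,c_\ast^2r\omega^2/4,r\nu^2\}\ge c\,\psi(b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gap}]
On the event in (\ref{eq:norm}), apply (\ref{eq:crude}) with $d$ in place of $r$.
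As $\tau_d=0$, it gives $\|\hat G-G\|_\F^2\le9(d+1)\beta^2\le Cd\nu^2$. Part (a)
follows from this bound, (\ref{eq:2r}) and Lemma \ref{le:trunc}.

For (b), let $c_\ast\le1/4$ be a constant for which Theorem \ref{th:lower} holds
with $h=2$ and the given $\alpha$, and let $c=c_\ast^{3/2}/2\le c_\ast/4$. The
assumption on $\theta$ forces $d\ge2r$. Take $m=d-r+1$ and
$D=D(\theta,\theta/2,m)$. Then $m+2r\le2d\le c_\ast n$, and by
(\ref{eq:example}),
$$
\omega^3\ge{\nu^2d\,\theta\over4r}\ge{\theta^3\over4c^2}
={\theta^3\over c_\ast^3}.
$$
Thus $\gamma_{r+1}+\nu\le\theta=\gamma_1\le c_\ast\omega$, and Theorem
\ref{th:lower}(b) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:fix}]
Now let $\Delta=\tilde D-D$. Since $D$ is feasible,
$\|\Delta\|\le\|\tilde D-X\|+\|E\|\le2\|E\|$. The last assertion then follows
from Lemma \ref{le:trunc}. For the remaining one, fix $M\in\Dcal_n$, put
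$k=\dim(M)+1$, and let $H$ project onto the span of $\one$ and the range of
$JMJ$. Then $H_\perp MH_\perp=0$ and $\tr(D-M)=0$, so
$$
\langle H_\perp,G\rangle=-\langle H_\perp,D-M\rangle=\langle H,D-M\rangle
\le\sqrt k\,\|D-M\|_\F .
$$
By (\ref{eq:nuc}),
$$
\|\Delta\|_\F^2\le\|\Delta\|\,\|\Delta\|_\ast
\le3k\|\Delta\|^2+2\sqrt k\,\|\Delta\|\,\|D-M\|_\F
\le4k\|\Delta\|^2+\|D-M\|_\F^2 ,
$$
and $\|\Delta\|\le2\|E\|$ completes the proof.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}

\hspace*{-1.5em}Cand\`es, E.J. and Plan, Y. (2011). Tight oracle inequalities for
low-rank matrix recovery from a minimal number of noisy random measurements.
\emph{IEEE Transactions on Information Theory}, 57, 2342--2359.

Connelly, R. (1982). Rigidity and energy. \emph{Inventiones Mathematicae}, 66,
11--33.

Ding, C. and Qi, H.-D. (2017). Convex optimization learning of faithful Euclidean
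distance representations in nonlinear dimensionality reduction.
\emph{Mathematical Programming}, 164, 341--381.

Glunt, W., Hayden, T.L., Hong, S. and Wells, J. (1990). An alternating projection
algorithm for computing the nearest Euclidean distance matrix. \emph{SIAM Journal
on Matrix Analysis and Applications}, 11, 589--600.

Li, G., Tang, M., Charon, N. and Priebe, C.E. (2020). Central limit theorems for
classical multidimensional scaling. \emph{Electronic Journal of Statistics}, 14,
2362--2394.

Lu, F., Kele\c{s}, S., Wright, S.J. and Wahba, G. (2005). Framework for kernel
regularization with application to protein clustering. \emph{Proceedings of the
National Academy of Sciences}, 102, 12332--12337.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian
concentration. \emph{Electronic Communications in Probability}, 18, no.\ 82.

Schoenberg, I.J. (1935). Remarks to Maurice Fr\'echet's article. \emph{Annals of
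Mathematics}, 36, 724--732.

Slawski, M., Li, P. and Hein, M. (2015). Regularization-free estimation in trace
regression with symmetric positive semidefinite matrices. arXiv:1504.06305.

Sonthalia, R., Van Buskirk, G., Raichel, B. and Gilbert, A.C. (2021). How can
classical multidimensional scaling go wrong? arXiv:2110.11430.

Tsang, J. and Pereira, R. (2014). Taking all positive eigenvectors is suboptimal
in classical multidimensional scaling. arXiv:1402.2703.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
Press.

Vishwanath, S. and Arias-Castro, E. (2025). Minimax optimality of classical
scaling under general noise conditions. arXiv:2502.00947.

Vu, V.Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high
dimensions. \emph{Annals of Statistics}, 41, 2905--2947.

Xia, D. and Koltchinskii, V. (2016). Estimation of low rank density matrices:
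bounds in Schatten norms and other distances. \emph{Electronic Journal of
Statistics}, 10, 2717--2745.

Zeng, Y., Zhang, A.G., Chen, H. and Sun, Q. (2026). Classical multidimensional
scaling with noisy data. arXiv:2612.26802.

Zhang, L., Wahba, G. and Yuan, M. (2016). Distance shrinkage and Euclidean
embedding via regularized kernel estimation. \emph{Journal of the Royal
Statistical Society, Series B}, 78, 849--867. arXiv:1409.5009.

\endgroup

\end{document}
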